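\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[text={6.6in,9.3in},centering]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{de}{Definition}[section]
\newtheorem{re}{Remark}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Equilibrium Selection by the Stochastic Replicator Dynamics\\ with Random Jumps and Rare Mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which equilibrium of a coordination game with $n$ strategies is selected, as the mutation rate tends to zero, by the stochastic replicator dynamic of Fudenberg and Harris \cite{FH92} with the random jumps of Vlasic \cite{V12}. The white noise is nondegenerate, and the jumps are bounded and of finite intensity. For every coordination game and every such shock law, the exponents of the invariant measure are determined in the subsequent limit of weak shocks, with the noise-corrected payoffs held fixed. They solve a spanning tree problem whose weights come from a control problem. For independent, identically distributed shocks without downward jumps, the exponents are found exactly, with Cram\'er--Lundberg exponents as weights, provided the game has at most three strategies, or is supermodular, or has payoff differences that are small relative to the variance of the white noise. Two consequences have no counterpart for two strategies. In a suitable game, arbitrarily rare jumps that treat all strategies alike can make any one of $n-1$ equilibria the selected one. In a game with five strategies, the equilibrium selected under weak white noise is rejected under strong white noise.
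\end{abstract}

\smallskip
Aggregate shocks; coordination game; equilibrium selection; invariant measure; jump stochastic differential equation; large deviations

\smallskip
91A22; 60F10; 60H10; 92D15

\section{Introduction}
Let a large population be matched at random to play a symmetric two-player game with pure strategies $1,\dots,n$, in which $i$ earns $a_{ij}$ against $j$. Put $A=(a_{ij})$, and let $\Delta_n$ be the open probability simplex, with closure $\overline\Delta_n$ and vertices $e_1,\dots,e_n$. If $r_i(t)$ is the mass of $i$-players, their frequency is $s_i=r_i/\sum_jr_j$, and the replicator dynamic is the motion of $s$ when $\dot r_i=r_i(As)_i$. In a \textbf{coordination game} every pure strategy is a strict Nash equilibrium. Every vertex is then asymptotically stable, and the dynamic gives no reason to prefer one of them.

Foster and Young \cite{FY90} proposed to let noise decide. Fudenberg and Harris \cite{FH92} placed the noise in the growth rates, as aggregate shocks $\sigma_i\,dW_i$. For two strategies they showed that shocks alone leave the outcome to chance and to the initial state. They then added a small flow of mutations, and showed that the invariant measure concentrates on the risk dominant equilibrium as mutations and shocks vanish. Cabrales \cite{C00} extended the model to many players and strategies, proved that dominated strategies become rare, and gave an example in which the selection differs from that of other dynamics. The later work on many strategies by Imhof \cite{I05}, Bena\"{\i}m, Hofbauer and Sandholm \cite{BHS08}, and Hofbauer and Imhof \cite{HI09} treats stability, extinction and recurrence without mutations.

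Vlasic \cite{V12} added sudden events, which he calls \textbf{anomalies}, by means of a compensated Poisson integral. Under conditions on the jumps he showed that in a coordination game the population converges to some vertex. He pointed out that one does not know which subpopulation will win, even for white noise. We take up this question in the form in which Fudenberg and Harris answered it for two strategies, that is, for the invariant measure $\pi_\epsilon$ at a small mutation rate $\epsilon$. To our knowledge, no selection rule for this model was known for general games with three or more strategies, with or without jumps.

For finite populations with individual mistakes there is a large theory, begun by Kandori, Mailath and Rob \cite{KMR93} and Young \cite{Y93} and based on the tree formula of Freidlin and Wentzell \cite{FW}. The closest results in spirit concern logit choice. Sandholm and Staudigl \cite{SS16} reduce selection to control problems, which they solve for a class of three strategy games, and Hwang and Rey-Bellet \cite{HR} solve the exit problem for $n$ strategies under a bandwagon condition. Avrachenkov and Borkar \cite{AB} study a replicator dynamic with a different noise, which for potential games is a Langevin equation. Aggregate shocks act in another way. They must carry a mutant from frequency $\epsilon$ to frequency of order one, and the probability of this is a power of $\epsilon$. Powers of the same origin occur in the work of Steinsaltz and Tuljapurkar \cite{ST} on growth rates with rare migration. Our aim is to compute the exponents
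\[
\Gamma_\epsilon(k):=\frac{\log\pi_\epsilon(U_k)}{\log\epsilon},\qquad U_k:=\{y:\ y_k>1/2\},
\]
as $\epsilon\to0$. Throughout, the white noise is nondegenerate, the jumps are bounded and of finite intensity, and all mutations are possible.

Theorem \ref{weak} covers every coordination game and every such shock law. It determines the exponents when the shocks are scaled down after $\epsilon\to0$, with the noise-corrected payoffs held fixed. The answer is a minimal spanning tree problem, whose weights are the values of a control problem for the logarithms of the frequencies. It depends on the whole jump law and not only on its variance.

Theorem \ref{exact} gives the exponents in closed form at a fixed strength of the shocks. Suppose the shocks to the different strategies are independent and identically distributed, with no downward jumps, Laplace exponent $\psi$, and white noise of variance $\sigma^2$. Let $d_{ij}=a_{ii}-a_{ji}$, and let $\theta_{ij}>0$ solve $\psi(\theta)+\psi(-\theta)=\theta d_{ij}$. Then
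\begin{equation}\label{rule}
\lim_{\epsilon\to0}\Gamma_\epsilon(k)=\cT_\theta(k)-\min_l\cT_\theta(l),
\end{equation}
where $\cT_\theta(k)$ is the least $\theta$-weight of a spanning tree directed to $k$, provided that $n\le3$, or the game is supermodular, or $d_{ij}+d_{ji}\le\sigma^2$ for all $i\ne j$. The difficulty is that a shock against the incumbent helps all its rivals at once, so that successive invasions might share their cost. Lemma \ref{chain}, which is an identity for white noise in the extremal case, shows that this sharing brings no gain. Theorem \ref{weaksel} deduces that under weak selection all exchangeable shock laws, including those with downward jumps, give the same rule to first order.

Section 6 shows that the robustness of the two strategy result does not extend. With three strategies, arbitrarily small and rare anomalies can reverse the selection, so the diffusion approximation of small jumps used in \cite{V12} for two strategies cannot decide it. That selection may depend on the model of noise is known from Bergin and Lipman \cite{BL96} and Blume \cite{B03}; here the shocks are independent of the state and symmetric between the strategies. Finally, \eqref{rule} fails for a five strategy game under weak white noise, so some restriction in Theorem \ref{exact} is necessary.

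\section{The Extended Stochastic Replicator Dynamic with Mutations}
Let $W_1,\dots,W_n$ be independent Wiener processes, and let $\tilde N$ be an independent compensated Poisson measure with intensity $dt\,\nu(dx)$. An anomaly of type $x$ multiplies $r_i$ by $1+h_i(x)$, and $i$-players mutate into $j$-players at rate $\epsilon m_{ij}$. The growth model is
\[
dr_i(t)=r_i(t-)\Big((As(t))_i\,dt+\sigma_i\,dW_i(t)+\int_\R h_i(x)\tilde N(dt,dx)\Big)+\epsilon\sum_{j\ne i}\big(m_{ji}r_j(t)-m_{ij}r_i(t)\big)dt .
\]
The \textbf{shock process} is the centered L\'evy process $\xi$ with components
\[
\xi_i(t)=\sigma_iW_i(t)+\int_0^t\int_\R\log(1+h_i(x))\,\tilde N(du,dx).
\]
If $\Pi$ is its L\'evy measure, its Laplace exponent is
\[
\Psi(p)=\log\E e^{p\cdot\xi(1)}=\frac12\sum_i\sigma_i^2p_i^2+\int(e^{p\cdot w}-1-p\cdot w)\,\Pi(dw).
\]
Define the noise-corrected payoff matrix $B$ and the \textbf{deviation losses} by
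\[
b_{ij}=a_{ij}-\Psi(e_i),\qquad d_{ij}=b_{ii}-b_{ji}.
\]

\begin{ass}\label{standing}
Throughout the paper:
\begin{enumerate}[a.]
\item $\nu(\R)<\infty$, and each $h_i$ is bounded and measurable with $\inf h_i>-1$;
\item $\sigma_i>0$ for all $i$, and $m_{ij}>0$ for all $i\neq j$;
\item $B$ is a coordination game, that is, $d_{ij}>0$ for all $i\ne j$.
\end{enumerate}
\end{ass}

\begin{re}\label{exch}
If the components of $\xi$ are exchangeable, then $\Psi(e_i)$ does not depend on $i$. The matrices $A$ and $B$ then differ by a constant, and $d_{ij}=a_{ii}-a_{ji}$.
\end{re}

Fix $\bar m>\max_i\sum_{j\ne i}m_{ij}$. Let $M$ be the positive matrix with $M_{ij}=m_{ji}$ for $i\ne j$ and $M_{ii}=\bar m-\sum_{j\ne i}m_{ij}$. By It\^o's lemma, $Y_i=\log r_i+\epsilon\bar mt$ satisfies
\begin{equation}\label{log}
dY=\big(Bs+\mu(s)\big)dt+d\xi,\qquad s_i=\frac{e^{Y_i}}{\sum_je^{Y_j}},\qquad \mu_i(s)=\frac{\epsilon(Ms)_i}{s_i}.
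\end{equation}
This is an ordinary differential equation for $Y-\xi$, so it makes sense for each c\`adl\`ag driving path.

The frequencies solve a jump equation on $\overline\Delta_n$ with Lipschitz coefficients, to which mutation contributes the drift $\epsilon(Ms-\bar ms)$. Thus $s$ is a Feller process on a compact set. For $\epsilon>0$ it lies in $\Delta_n$ at all positive times, and until the first jump it is a nondegenerate diffusion there. It is therefore irreducible and has a unique invariant probability measure $\pi_\epsilon$, carried by $\Delta_n$. We say that $k$ is \textbf{selected} if $\pi_\epsilon$ converges weakly to the point mass at $e_k$ as $\epsilon\to0$.

We write $L=\log(1/\epsilon)$ and $\tau_k=\inf\{t:s(t)\in U_k\}$. The letter $C$ denotes positive constants that do not depend on $\epsilon$ or on the initial state.

\begin{lem}\label{unit}
\begin{enumerate}[(i)]
\item Let $\omega=\sup_{t\le1}|\xi(t)|$. If $\epsilon e^{2\omega}\le1$, then, with $C$ depending only on $B$ and $M$,
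\[
s_k(1)\ge C^{-1}e^{-4\omega}\epsilon,\qquad \sup_{t\le1}s_k(t)\le Ce^{4\omega}(s_k(0)+\epsilon).
\]
\item For each $\gamma>0$ there is $\kappa>0$ such that $P_y\big(1/s_k(1)-1\le\gamma/y_k\big)\ge\kappa$ for all small $\epsilon\ge0$ and all $y$ with $y_k>0$.
\end{enumerate}
\end{lem}
\begin{proof}
Take $r(0)=s(0)$ and put $\rho_k=r_ke^{\epsilon\bar mt-\xi_k}$. Then
\[
\dot\rho_k=(Bs)_k\rho_k+\epsilon\sum_jM_{kj}e^{\xi_j-\xi_k}\rho_j .
\]
If $\epsilon e^{2\omega}\le1$, then $\sum_k\rho_k$ stays in $[C^{-1},C]$ for $t\le1$. So the last term lies between $C^{-1}\epsilon e^{-2\omega}$ and $C\epsilon e^{2\omega}$, and $C^{-1}e^{-2\omega}\rho_k\le s_k\le Ce^{2\omega}\rho_k$. This gives (i).

For any $K>0$ the event $\sup_{t\le1}|\xi(t)-Kte_k|\le1$ has positive probability. On it, for small $\epsilon$, we have $\rho_k(1)\ge y_k/C$ and hence $1/s_k(1)-1\le C^2e^{2-K}/y_k$. This gives (ii).
\end{proof}

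Iterating (ii) with $\gamma=1/4$, we find $\kappa>0$ such that for all $a>0$,
\begin{equation}\label{push}
P_y(\tau_k\le aL+2)\ge\kappa^{aL+2}\qquad\text{if }y_k\ge\epsilon^a .
\end{equation}
Also, $\sup_{t\le2}|\xi(t)|$ has all exponential moments. Hence for fixed $T,\gamma,a>0$,
\begin{equation}\label{osc}
P\big(|\xi(t)-\xi(t')|>\gamma L\text{ for some }t,t'\le TL\text{ with }|t-t'|\le1\big)=O(\epsilon^a).
\end{equation}

\section{Reduction of the Long-Run Behavior to Spanning Trees}
In this section we show that $\pi_\epsilon$ is governed by the probabilities of passing from one vertex to another in a time of order $L$. For $0<\delta<1/2$ put
\[
E_i^\delta=\{y\in\Delta_n:1-y_i\le\epsilon^{1-\delta}\},\qquad E^\delta=\bigcup_iE_i^\delta .
\]

\begin{lem}\label{relax}
There are $\alpha,T_0>0$ such that, for each $\delta$ and all small $\epsilon$:
\begin{enumerate}[(i)]
\item $P_y(s(t)\notin E^\delta)\le C\epsilon^{\alpha\delta}$ for all $y$ and all $t\ge T_0L$;
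\item $P_y(s(t)\in E_k^\delta)\ge C^{-1}$ if $y_k\ge1/2$ and $T_0L\le t\le L^2$.
\end{enumerate}
\end{lem}
\begin{proof}
First take $\epsilon=0$ and work on $\overline\Delta_n$. For $0<\alpha<1$ put
\[
f(y)=(1-\max_iy_i)^\alpha,\qquad v_i(y)=\sum_{k\ne i}(y_k/y_i)^\alpha .
\]
The generator multiplies $(y_k/y_i)^\alpha$ by $\alpha(e_k-e_i)\cdot By+\Psi(\alpha(e_k-e_i))$, which equals $-\alpha d_{ik}+O(\alpha^2)$ at $e_i$. So we can fix $\alpha,\rho,\lambda\in(0,1)$ such that $e^{\lambda t}v_i(s(t))$, stopped on leaving $O_i=\{v_i<\rho\}$, is a supermartingale. We have $f\le v_i\le Cf$ on $O_i$, and $f\ge C^{-1}$ outside $\bigcup_iO_i$.

Let $\Phi(t)=\sup_y\E_yf(s(t))$. The strong Markov property at the exit time from $O_i$ gives, for $y\in O_i$,
\[
\E_yf(s(t))\le v_i(y)\Phi_1(t),\qquad \Phi_1(t):=e^{-\lambda t}+\rho^{-1}\sup_{u\le t}e^{-\lambda u}\Phi(t-u).
\]
Apply Lemma \ref{unit}(ii) to the largest coordinate. It shows that from any state, with probability at least some $\kappa>0$, we have $v_i(s(1))\le\rho/2$ for some $i$. Hence $\Phi(t+1)\le(1-\kappa)\Phi(t)+\kappa\rho\Phi_1(t)/2$. Since $\limsup\rho\Phi_1\le\limsup\Phi$, both $\Phi$ and $\Phi_1$ tend to zero. So there is $t_1$ with $\E_yf(s(t_1))\le f(y)/2$ for all $y$.

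Now let $\epsilon>0$. Compare the solution started at $y$ with the mutation-free solution started at $y'$ and driven by the same shocks. By Gronwall's inequality their $L^2$ distance is at most $C(|y-y'|+\epsilon)$ up to time $t_1$. Take $y'=y$, use that $f$ is $\alpha$-H\"older, and iterate:
\begin{equation}\label{iter}
\E_yf(s(Nt_1))\le2^{-N}f(y)+C\epsilon^\alpha,\qquad N=0,1,\dots
\end{equation}
The Markov property and Markov's inequality give (i).

Taking $y'=e_k$ instead gives $P_y(s(u)\notin U_k)\le C(f(y)+\epsilon)$ for $y\in U_k$ and $u\le t_1$. Sum this over consecutive time steps and use \eqref{iter}. For $y\in U_k$ and $t\le L^2$ we get
\[
P_y(s(t)\notin U_k)\le C\big(f(y)+L^2\epsilon^\alpha\big).
\]
If $y_k\ge1/2$, Lemma \ref{unit}(ii) brings the process in one unit of time, with probability bounded below, to a point of $U_k$ where the right side is at most $1/2$. So $P_y(s(t)\in U_k)$ is bounded below. Since $U_k\cap E^\delta=E_k^\delta$, (ii) now follows from (i).
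\end{proof}

\begin{de}
Let $i\ne j$. A number $c$ is a \textbf{lower cost} for $(i,j)$ if for every $\gamma>0$ there is $\delta>0$ such that, for every $T$,
\[
\sup_{y\in E_i^\delta}P_y(\tau_j\le TL)\le\epsilon^{c-\gamma}\qquad\text{for small }\epsilon .
\]
It is an \textbf{upper cost} if for every $\gamma>0$ there are $\delta,T>0$ such that
\[
\inf_{y\in E_i^\delta}P_y(\tau_j\le TL)\ge\epsilon^{c+\gamma}\qquad\text{for small }\epsilon .
\]
\end{de}

Both inequalities persist when $\delta$ decreases. A \textbf{$k$-tree} is a spanning tree on $\{1,\dots,n\}$ with all edges directed toward $k$. For weights $c=(c_{ij})$ define
\[
\cT_c(k)=\min_{k\text{-trees}}\ \sum_{i\to j}c_{ij},\qquad \cR_c(k)=\cT_c(k)-\min_l\cT_c(l).
\]

\begin{prop}\label{trees}
We have $\pi_\epsilon(E^\delta)\to1$. If $\underline c_{ij}$ are lower costs and $\overline c_{ij}$ are upper costs, then
\[
\cT_{\underline c}(k)-\min_l\cT_{\overline c}(l)\le\liminf_{\epsilon\to0}\Gamma_\epsilon(k)\le\limsup_{\epsilon\to0}\Gamma_\epsilon(k)\le\cT_{\overline c}(k)-\min_l\cT_{\underline c}(l).
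\]
\end{prop}
\begin{proof}
Invariance and Lemma \ref{relax} give the first claim, and also
\begin{equation}\label{UE}
\pi_\epsilon(E_k^\delta)\le\pi_\epsilon(U_k)\le C\pi_\epsilon(E_k^\delta).
\end{equation}
Fix $\gamma$, and choose $\delta$ and $T$ that serve for all pairs. Observe the process at the multiples of $(T+T_0)L$, and let $q_j(y)$ be the probability that its next visit to $E^\delta$ is in $E_j^\delta$. For $y\in E_i^\delta$, $j\ne i$, and any fixed $N$,
\[
C^{-1}\epsilon^{\overline c_{ij}+\gamma}\le q_j(y)\le\epsilon^{\underline c_{ij}-\gamma}+(C\epsilon^{\alpha\delta})^N .
\]
The lower bound already holds for a single step, by the strong Markov property at $\tau_j$ and Lemma \ref{relax}(ii). In particular every $E_j^\delta$ has positive measure. For the upper bound, either the return takes at most $N$ steps, or Lemma \ref{relax}(i) applies $N$ times. We take $N$ so large that the second term is smaller than the first.

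The restriction of $\pi_\epsilon$ to $E^\delta$ is invariant for the chain of successive visits. So the vector $(\pi_\epsilon(E_i^\delta))_i$ is invariant for the stochastic matrix whose entry $q_{ij}$ is the $\pi_\epsilon$-average of $q_j$ over $E_i^\delta$. By the Markov chain tree theorem \cite[Chapter 6, Lemma 3.1]{FW}, $\pi_\epsilon(E_k^\delta)$ is proportional to $\sum_{k\text{-trees}}\prod_{i\to j}q_{ij}$. Insert the bounds, use \eqref{UE}, and let $\gamma\to0$.
\end{proof}

In particular, $k$ is selected as soon as $\liminf\Gamma_\epsilon(l)>0$ for every $l\ne k$.

\section{Selection in an Arbitrary Coordination Game under Weak Shocks}
On the time scale $L$ the natural variables are $z_k=L^{-1}\log s_k$, as in the study of selective sweeps \cite{DM11}. Only strategies with $z_k=0$ influence the payoffs, and mutation keeps $z_k$ from falling below $-1$. Let $\Psi^*(u)=\sup_p\{p\cdot u-\Psi(p)\}$. Since $\Psi$ is smooth and strongly convex, $\Psi^*$ is finite and $\nabla\Psi$ is a homeomorphism of $\R^n$.

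\begin{de}\label{adm}
An absolutely continuous path $z:[0,T]\to[-1,0]^n$ is \textbf{admissible with control $u$} if, almost everywhere,
\[
\dot z=Bx+u+\ell-\chi\one,\qquad x\in\overline\Delta_n,\quad x_kz_k=0,\quad \ell_k\ge0,\quad \ell_k(1+z_k)=0,
\]
for integrable vector functions $x,u,\ell$ and an integrable scalar function $\chi$. Its cost is $\int_0^T\Psi^*(u)\,dt$. We let $V_{ij}$ be the infimum of the cost over all $T$ and all admissible paths with $z(0)=e_i-\one$ and $z_j(T)=0$.
\end{de}

Here $x$ is the composition of the population, $u$ is the trend of the shocks, and $\ell$ is the inflow of mutants. Note that $\max_kz_k=0$ at all times.

\begin{lem}\label{fluid}
Fix $\delta$ and $T$. Along a sequence $\epsilon\to0$, consider solutions of \eqref{log} that start in $E_i^\delta$ and whose driving paths satisfy $\xi(Lt)/L\to\int_0^tu$ uniformly on $[0,T]$, with $u$ integrable. Put $t_L=\max\{1,Lt\}$. Then a subsequence of $Z(t)=L^{-1}\log s(t_L)$ converges uniformly to an admissible path $z$ with control $u$, and
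\begin{equation}\label{start}
z_i(0)=0,\qquad z_k(0)\le-1+\delta\quad(k\ne i).
\end{equation}
\end{lem}
\begin{proof}
The oscillation of $\xi$ on unit intervals is $o(L)$. By Lemma \ref{unit}(i), $Z_k\ge-1-o(1)$ uniformly, and any limit satisfies \eqref{start}. Also $\max_kZ_k=o(1)$, and the jumps of $Z$ are $o(1)$. Put
\[
X(t)=\frac1L\int_1^{t_L}s,\qquad \Lambda(t)=\frac1L\int_1^{t_L}\mu(s),\qquad G(t)=BX(t)+\frac{\xi(t_L)-\xi(1)}L .
\]
Then $Z=Z(0)+G+\Lambda-H\one$ for a scalar function $H$. Since $\mu_k\le Ce^{-L(1+Z_k)}$, the total increase of $\Lambda_k$ while $Z_k\ge-1+L^{-1/2}$ is $o(1)$. Along a subsequence, $Z(0)$, $X$ and $G$ converge uniformly, and the limits of $X$ and $G$ are absolutely continuous.

Consider an interval on which every $G_k$ oscillates by at most $\Omega\le1/5$, and take $t'<t$ in it. Following a coordinate of $Z$ that is largest at $t'$ gives $H(t)-H(t')\ge-\Omega-o(1)$. Therefore a coordinate can rise by at most $2\Omega+o(1)$ while it stays above $-1/2$. So a coordinate that is largest at $t$ was above $-1/2$ on all of $[t',t]$, and following it gives $H(t)-H(t')\le\Omega+o(1)$. Next, stop at the last time in $[t',t]$, if there is one, at which $Z_k<-1+L^{-1/2}$. Up to that time the net rise of $Z_k$ is at most $o(1)$, and so $\Lambda_k(t)-\Lambda_k(t')\le2\Omega+o(1)$.

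By the Arzel\`a--Ascoli argument, $H$ and $\Lambda$ converge uniformly along a further subsequence. The same bounds show that their limits are absolutely continuous. The limit of $X_k$ is constant on intervals where $z_k<0$, and that of $\Lambda_k$ is constant on intervals where $z_k>-1$. Take for $x,\ell,\chi$ the derivatives of the limits of $X,\Lambda,H$.
\end{proof}

We shall use Mogulskii's theorem \cite[Theorem 5.1.2]{DZ}, which by \eqref{osc} carries over from the random walk $\xi(\lfloor t\rfloor)$ to $\xi$. It states that $\xi(L\,\cdot)/L$ satisfies the large deviation principle on $[0,T]$, in the uniform norm and with speed $L$. The rate function has compact level sets. It is $I(f)=\int_0^T\Psi^*(\dot f)\,dt$ for absolutely continuous $f$ with $f(0)=0$, and is infinite otherwise. The next bound is of a kind familiar for processes with discontinuous statistics \cite{DEW91}.

\begin{lem}\label{lower}
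$V_{ij}$ is a lower cost for $(i,j)$.
\end{lem}
\begin{proof}
A point satisfying \eqref{start} can be reached from $e_i-\one$ along a segment in time $\delta$, with $x=e_i$ and bounded control. So an admissible path from such a point to $\{z_j=0\}$ costs at least $V_{ij}-C\delta$, where $C$ does not depend on $\delta$ or $T$. Let $0\le a<V_{ij}-C\delta$. By Lemma \ref{fluid}, the compact set $\{I\le a\}$ has a uniform neighborhood in which, for small $\epsilon$, no rescaled driving path leads from $E_i^\delta$ to $\tau_j\le TL$. The complement of that neighborhood has probability at most $\epsilon^{a-o(1)}$.
\end{proof}

This bound ignores the price of holding the population at an unstable mixed state. That price becomes negligible when the shocks are weak. For $\eta>0$ put $\xi^\eta(t)=\eta\,\xi(t/\eta)$. This replaces $\sigma_i^2$, $1+h_i$ and $\nu$ by $\eta\sigma_i^2$, $(1+h_i)^\eta$ and $\nu/\eta$. We keep $B$ fixed; by Remark \ref{exch}, for exchangeable shocks this is the same as keeping $A$ fixed.

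\begin{thm}\label{weak}
Let $B$ and $\xi$ satisfy Assumption \ref{standing}, and let $\Gamma_\epsilon^\eta(k)$ be the exponents for Equation \eqref{log} driven by $\xi^\eta$. Then for every $k$,
\[
\lim_{\eta\to0}\ \limsup_{\epsilon\to0}\ \big|\eta\,\Gamma^\eta_\epsilon(k)-\cR_V(k)\big|=0 .
\]
In particular, for every sufficiently small $\eta$, the invariant measure concentrates as $\epsilon\to0$ on the vertices that minimize $\cT_V$. A unique minimizer is selected, whatever the rates $m_{ij}>0$ are.
\end{thm}
\begin{proof}
The Laplace exponent of $\xi^\eta$ is $\Psi(\eta p)/\eta$, with Legendre transform $\Psi^*/\eta$. So $V_{ij}/\eta$ is a lower cost. By Proposition \ref{trees} it suffices to show that, for each $\gamma>0$, the number $(V_{ij}+3\gamma)/\eta$ is an upper cost when $\eta$ is small. In this proof the constants $C$ do not depend on $\eta$ or $\delta$.

\smallskip
\emph{Step 1: a path with bounded controls.} Take an admissible path from $e_i-\one$ to $\{z_j=0\}$ with cost less than $V_{ij}+\gamma$. Where $S=|u|+|\ell|+|\chi|$ exceeds a number $K$, slow the path down by the factor $\lambda=K/S$. There the new control is $\lambda u-(1-\lambda)Bx$, and $\ell,\chi$ are multiplied by $\lambda$. By convexity,
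\[
\lambda^{-1}\Psi^*\big(\lambda u-(1-\lambda)Bx\big)\le\Psi^*(u)+CS/K .
\]
As $S$ is integrable, the duration stays finite, and for large $K$ the cost stays below $V_{ij}+\gamma$. So we may assume that $u,\ell,\chi$ are bounded. Let $T$ be the duration, and let $p$ be the bounded function with $\nabla\Psi(p)=u$.

\smallskip
\emph{Step 2: an approximate solution of \eqref{log}.} For small $\beta>0$ put
\[
\tilde z_k=\max\Big\{-1,\ \min\Big\{0,\ \frac{z_k+\beta}{1-2\beta}\Big\}\Big\}.
\]
Since $\dot z_k=0$ almost everywhere on $\{z_k\in\{-1,0\}\}$, we have $\dot{\tilde z}\to\dot z$ in $L^2$ as $\beta\to0$. Mollify $x$ and $\ell$ on a short enough time scale, after reflection at the endpoints. This gives smooth $\tilde x\in\overline\Delta_n$ and $\tilde\ell\ge0$, within $\beta$ of $x$ and $\ell$ in $L^2$, such that $\tilde x_k=0$ unless $\tilde z_k=0$, and $\tilde\ell_k=0$ unless $\tilde z_k=-1$. Define
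\[
w_k=(1+\tilde z_k)(\tilde x_k+\beta)-\tilde z_k\frac{(M\tilde x)_k}{\tilde\ell_k+\beta},\qquad
\varphi_k(Lt)=L\tilde z_k(t)+\log w_k(t)+L\int_0^t\chi .
\]
The $w_k$ are positive and Lipschitz. Let $\bar s$ be the frequency vector of $\varphi(Lt)$. As $L\to\infty$, $\bar s$ converges pointwise to the probability vector $x'$ proportional to $(\tilde x_k+\beta1_{\{\tilde z_k=0\}})_k$, so $x'=\tilde x+O(\beta)$. Moreover $\mu_k(\bar s)$ stays bounded. It tends to $0$ where $\tilde z_k>-1$, and to $(1+O(\beta))(Mx')_k/w_k=\tilde\ell_k+O(\beta)$ where $\tilde z_k=-1$.

Write $b_\epsilon(Y)$ for the drift in \eqref{log}, and from now on read $u$ and $p$ in the original time, on $[0,TL]$. We have shown that
\begin{equation}\label{resid}
\dot\varphi=b_\epsilon(\varphi)+u+R,\qquad \limsup_{L\to\infty}\frac1L\int|R|^2dt<\gamma',
\end{equation}
where $R$ is bounded and $\gamma'$ is as small as we please if $\beta$ is small.

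It remains to attach the initial point. Start in $E_i^\delta$. By Lemma \ref{unit}(i), with a positive probability that does not depend on $\epsilon$, we have $C^{-1}\epsilon\le s_k(1)\le C\epsilon^{1-\delta}$ for all $k\ne i$. Restart the clock there, with $Y=\log s$. Precede $\varphi$ by the segment from this point to $\varphi(0)$, traversed in time $\delta L$ with $u=p=0$. The speed on the segment is bounded. So is $\mu$, because $\log s_k$ is a concave function of $Y$. Hence \eqref{resid} remains true for small $\delta$.

\smallskip
\emph{Step 3: following the approximate solution.} Define $Q_1$ by the density
\[
\frac{dQ_1}{dP}=\exp\Big\{\eta^{-1}\int p\cdot d\xi^\eta-\eta^{-1}\int\Psi(p)\,dt\Big\}.
\]
Under $Q_1$, $\xi^\eta-\int u$ is a centered process with independent increments. Put $\Theta=Y-\varphi$ and
\[
v=R+b_\epsilon(\varphi)-b_\epsilon(Y)-\Theta
\]
until $|\Theta|$ first exceeds $L$, and $v=0$ afterwards. Since $v$ is bounded, Girsanov's theorem gives a measure $Q$ that adds the drift $v$ to the Gaussian part. Under $Q$, the process $\hat\xi=\xi^\eta-\int(u+v)$ has the law that $\xi^\eta-\int u$ has under $Q_1$. Until the cutoff, $d\Theta=-\Theta\,dt+d\hat\xi$, so $\Theta$ agrees with $\hat\Theta(t)=\int_0^te^{t'-t}d\hat\xi(t')$. As $\sup|\hat\Theta|\le2\sup|\hat\xi|$, Doob's inequality shows that the cutoff occurs with $Q$-probability $o(1)$.

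A second order expansion of $\Psi$ at $p$ gives $\log\E_Qe^{q\cdot\hat\Theta(t)}\le C\eta|q|^2$ for $|q|\le1/\eta$. Hence $\E_Q\exp(|\hat\Theta(t)|/\sqrt\eta)\le C$ for small $\eta$. Because $\mu$ is bounded along $\varphi$, we also have $|b_\epsilon(\varphi+\Theta)-b_\epsilon(\varphi)|\le C|\Theta|e^{2|\Theta|}$. Therefore $\E_Q\int|v|^2dt\le(2\gamma'+C\eta)L$. The relative entropy of $Q$ with respect to $P$ is
\[
\mathrm{Ent}=\frac1\eta\,\E_Q\int\Big(\Psi^*(u)+p\cdot v+\sum_k\frac{v_k^2}{2\sigma_k^2}\Big)dt .
\]
Both $T$ and the bound on $p$ were fixed in Step 1. Choosing first $\gamma'$ and then $\eta$ small, we obtain $\mathrm{Ent}\le(V_{ij}+2\gamma)L/\eta$.

Let $F$ be the event that $|\Theta|\le1$ at the final time. Then $Q(F)\ge1-C\eta-o(1)$. The entropy inequality $-Q(F)\log P(F)\le\mathrm{Ent}+\log2$ yields $P(F)\ge\epsilon^{(V_{ij}+3\gamma)/\eta}$ for small $\eta$ and then small $\epsilon$. On $F$ the final value of $s_j$ is bounded below, since $\tilde z_j(T)=0$. We conclude by \eqref{push} with arbitrarily small $a$.
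\end{proof}

\section{An Exact Selection Rule for Shocks of Fixed Strength}
We now keep the shocks fixed. While $i$ is the incumbent and mutation is negligible, $\log(s_j/s_i)$ moves like a L\'evy process with mean drift $-d_{ij}$. Its Cram\'er--Lundberg exponent, familiar from ruin theory \cite{AA10}, is the unique $\theta_{ij}>0$ with
\[
\Psi\big(\theta_{ij}(e_j-e_i)\big)=\theta_{ij}d_{ij}.
\]
A direct invasion can be achieved at this cost, provided that no third strategy overtakes the invader.

\begin{lem}\label{direct}
Let $u=\nabla\Psi(\theta_{ij}(e_j-e_i))$ and $v=Be_i+u$. If $v_j>v_k$ for all $k\notin\{i,j\}$, then $\theta_{ij}$ is an upper cost for $(i,j)$, and $V_{ij}\le\theta_{ij}$.
\end{lem}
\begin{proof}
The function $t\mapsto\Psi(t(e_j-e_i))-td_{ij}$ is strictly convex and vanishes at $0$ and $\theta_{ij}$. So its derivative $v_j-v_i$ at $\theta_{ij}$ is positive. For $T=1/(v_j-v_i)$ we have $T\Psi^*(u)=\theta_{ij}$.

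Consider an admissible path with constant control $u$ that satisfies \eqref{start}. As long as $z_i$ is its only zero coordinate, $x=e_i$, $\chi=v_i$, and
\[
z_k(t)=\max\{-1,\ z_k(0)+t(v_k-v_i)\}.
\]
For small $\delta$, the first of the other coordinates to reach zero is $z_j$, and it does so by time $T$. The formula also defines such a path from $e_i-\one$, so $V_{ij}\le\theta_{ij}$.

By Lemma \ref{fluid}, for each $a>0$ the function $t\mapsto tu$ has a uniform neighborhood in which, for small $\epsilon$, every rescaled driving path leads from $E_i^\delta$ to $\{s_j\ge\epsilon^a\}$ by time $TL$. The neighborhood has probability at least $\epsilon^{\theta_{ij}+o(1)}$. Apply the strong Markov property and \eqref{push} with small $a$.
\end{proof}

\begin{ass}\label{up}
The components of $\xi$ are independent and identically distributed, and have no negative jumps.
\end{ass}

Thus $\sigma_i=\sigma$, and each anomaly favors one strategy chosen at random. Pure white noise is included. Adding the same process to all components of $\xi$ does not change $s$, so an anomaly may equally be read as a catastrophe that spares one strategy. Under Assumption \ref{up}, $\Psi(p)=\sum_k\psi(p_k)$, where
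\[
\frac{\psi(t)}{t^2}=\frac{\sigma^2}2+\int_0^\infty w^2\int_0^1(1-a)e^{atw}\,da\ \Pi_1(dw)
\]
and $\Pi_1$ is the L\'evy measure of one component. In particular, $\psi(t)/t^2$ \emph{is nondecreasing on $\R$}. Also $\theta_{ij}=g^{-1}(d_{ij})$, where
\begin{equation}\label{g}
g(t)=\frac{\psi(t)+\psi(-t)}t=\sigma^2t+2\int_0^\infty\frac{\cosh(tw)-1}t\,\Pi_1(dw)
\end{equation}
is convex and increasing on $[0,\infty)$, with $g(0)=0$.

To bound the cost of all other routes, we assign a level $D_k\ge0$ to each strategy. For $t\ge0$ let
\[
\cP(D,t)=\Big\{p\in[0,\infty)^n:\ \sum_{m:\,D_m\le t+a}p_m\le a\ \text{ for all }a\ge0\Big\},
\]
and write $\bar p=\sum_mp_m$. Every $p\in\cP(D,t)$ is carried by $\{m:D_m>t\}$. The set contains each vector $\int_t^\infty q^{t'}dt'$ in which $q^{t'}$ is a subprobability vector carried by $\{m:D_m>t'\}$.

\begin{lem}\label{chain}
Under Assumption \ref{up}, if $D_l\le t$ and $p\in\cP(D,t)$, then
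\[
\Psi(p-\bar pe_l)\le\sum_{m:\,D_m>t}p_m\,g(D_m-t).
\]
\end{lem}
\begin{proof}
Let $0\le a<b$ and $\lambda=a/b$. The monotonicity of $\psi(t)/t^2$ gives $\psi(b-a)\le(1-\lambda)^2\psi(b)$, $\psi(-a)\ge\lambda^2\psi(-b)$, and $\psi(-b)\le\psi(b)$. Hence
\[
\psi(b-a)+\psi(-b)-\psi(-a)\le(1-\lambda)\big[(1-\lambda)\psi(b)+(1+\lambda)\psi(-b)\big]\le(b-a)g(b).
\]
List the support of $p$ in order of increasing level, and let $P_m$ be the partial sum of $p$ up to and including $m$. Apply the inequality to consecutive partial sums and add. This gives
\[
\sum_m\psi(p_m)+\psi(-\bar p)\le\sum_mp_m\,g(P_m).
\]
The left side is $\Psi(p-\bar pe_l)$, and $P_m\le D_m-t$.
\end{proof}

The lemma handles a population with a single incumbent. The next two lemmas deal with mixed populations, the first through the structure of the game and the second through the noise. Both rest on the function
\[
F(z)=\int_0^{\max D}\Big(1+\max_{k:\,D_k>t}z_k\Big)dt,
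\]
which is the Lov\'asz extension \cite{L83} of the set function $S\mapsto\max_{k\in S}D_k$, evaluated at $z+\one$.

\begin{lem}\label{order}
Let Assumption \ref{up} hold and let $D_i=0$. Suppose the strategies can be numbered so that $D$ is nondecreasing and
\begin{equation}\label{star}
b_{lk}-b_{mk}\ge g(D_m-D_l)\qquad\text{whenever }k\le l<m .
\end{equation}
Then $V_{ij}\ge D_j$ for all $j\ne i$.
\end{lem}
\begin{proof}
We have $F(e_i-\one)=0$, and $F(z)\ge D_j$ when $z_j=0$. So it suffices to prove that $\frac d{dt}F(z)\le\Psi^*(u)$ almost everywhere along an admissible path.

Take an interior time at which Definition \ref{adm} holds and all coordinates and all the maxima in $F$ are differentiable. Let $l$ be the largest index with $z_l=0$. A maximum equal to $0$ or $-1$ has derivative zero; this covers all levels below $D_l$. Any other maximum has the derivative of a coordinate that attains it. So the derivative of $F(z)$ is $p\cdot\dot z$ for some $p\in\cP(D,D_l)$, carried by indices $m>l$ with $\ell_m=0$. Also $\dot z_l=\ell_l=0$, and $x$ is carried by indices $k\le l$. Therefore
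\[
p\cdot\dot z=(p-\bar pe_l)\cdot(Bx+u)\le\Psi^*(u)+\Psi(p-\bar pe_l)-\sum_{k,m}x_kp_m(b_{lk}-b_{mk})\le\Psi^*(u),
\]
by \eqref{star} and Lemma \ref{chain}.
\end{proof}

\begin{lem}\label{lyap}
Assume only Assumption \ref{standing} and that $d_{kl}+d_{lk}\le(\sigma_k^2+\sigma_l^2)/2$ for all $k\ne l$. Let $D_i=0$, and suppose that
\begin{equation}\label{cone}
\Psi(p-\bar pe_l)\le\sum_mp_md_{lm}\qquad\text{whenever }D_l\le t\text{ and }p\in\cP(D,t).
\end{equation}
Then $D_j$ is a lower cost for $(i,j)$, for all $j\ne i$.
\end{lem}
\begin{proof}
\emph{Step 1: monomials.} Let $p\ge0$. At a point $x$, the mutation-free generator multiplies the function $\prod_ky_k^{p_k}$ by
\begin{align*}
\mathcal H(p,x)={}&(p-\bar px)\cdot Bx+\frac12\sum_k\sigma_k^2\big[(p_k-\bar px_k)^2-\bar px_k(1-x_k)\big]\\
&+\int\Big[e^{p\cdot w}\Big(\sum_kx_ke^{w_k}\Big)^{-\bar p}-1-(p-\bar px)\cdot w\Big]\Pi(dw).
\end{align*}
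This expression is Lipschitz in $x\in\overline\Delta_n$, uniformly for bounded $p$. Suppose $p\in\cP(D,t)$ and $x$ is carried by $\{l:D_l\le t\}$, so that $p$ and $x$ have disjoint supports. Jensen's inequality gives $(\sum_kx_ke^{w_k})^{-\bar p}\le\sum_kx_ke^{-\bar pw_k}$. Expanding the other terms, we find
\begin{equation}\label{mono}
\mathcal H(p,x)\le\sum_lx_l\Big[\Psi(p-\bar pe_l)-\sum_mp_md_{lm}\Big]+\bar p\sum_{k<l}x_kx_l\Big[d_{kl}+d_{lk}-(1+\bar p)\frac{\sigma_k^2+\sigma_l^2}2\Big]\le0 .
\end{equation}

\emph{Step 2: a Lyapunov function.} Fix $\delta$, $T$ and $K\ge2$, and put $\delta'=\delta/(2K)$. In this step the constants $C$ do not depend on $K$. Let $0=t_0<\dots<t_J$ be the distinct levels. For $1\le q\le J$ put $I_q=\{k:D_k\ge t_q\}$ and
\[
\Phi_q(y)=K\Big(\epsilon^{(1-\delta)/K}+\sum_{k\in I_q}y_k^{1/K}\Big)^K,\qquad \phi_q=\prod_{q'\ge q}\Phi_{q'}^{\,t_{q'}-t_{q'-1}},
\]
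and let $\phi_{J+1}=1$. Since $\Phi_1\ge\dots\ge\Phi_J$,
\[
\phi:=\min_{q\le J+1}\phi_q=\prod_{q\le J}\min\{1,\Phi_q\}^{t_q-t_{q-1}} .
\]
Let $\cA$ be the generator of $s$, and let $\mathcal K=\{y\in\Delta_n:\min_ky_k\ge\epsilon^{1+\delta'}\}$. We claim that for small $\epsilon$,
\begin{equation}\label{drift}
\cA\phi_q(y)\le(C/K)\,\phi(y)\qquad\text{if }y\in\mathcal K\text{ and }\phi_q(y)=\phi(y).
\end{equation}
This is trivial for $q=J+1$. For $q\le J$, the inequality $\phi_q(y)\le\phi_{q+1}(y)$ gives $\Phi_q(y)\le1$, so $\sum_{k\in I_q}y_k\le1/K$. Thus $y$ is within $C/K$ of a point $x$ carried by $\{l:D_l\le t_{q-1}\}$.

Regard $\log\phi_q$ as a function of the variables $\log y_k$. Its gradient $p$ at $y$ lies in $\cP(D,t_{q-1})$, and its second derivatives are bounded by $C/K$ everywhere. The jumps and the diffusion coefficients of $\log s$ are bounded. Hence the mutation-free part of $\cA\phi_q/\phi_q$ is at most $\mathcal H(p,y)+C/K$, which is at most $C/K$ by \eqref{mono}. Since $p_k\le C(y_k/\epsilon^{1-\delta})^{1/K}$, the mutation part is at most
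\[
\sum_kp_k\mu_k(y)\le C\epsilon^{\delta/K}\sum_k(\epsilon/y_k)^{1-1/K}\le C\epsilon^{\delta'} .
\]
This proves \eqref{drift}.

It follows that $e^{-Ct/K}\phi(s(t))$, stopped on leaving $\mathcal K$, is a supermartingale. To see this, apply Dynkin's formula to $-\lambda^{-1}\log\sum_qe^{-\lambda\phi_q}$. By concavity, its image under $\cA$ is at most the average of the $\cA\phi_q$ with weights proportional to $e^{-\lambda\phi_q}$. These functions are bounded on $\mathcal K$, so we may let $\lambda\to\infty$ and use \eqref{drift}.

\emph{Step 3: the estimate.} Start in $E_i^\delta$. By \eqref{osc} and Lemma \ref{unit}(i), outside an event whose probability is smaller than every power of $\epsilon$, we have $s(t)\in\mathcal K$ for $1\le t\le TL+1$, and $s_k(t)\le\epsilon^{1-2\delta}$ for $t\le1$ and $k\ne i$. The latter implies $\tau_j\ge1$ and $\phi(s(1))\le(Kn^K\epsilon^{1-2\delta})^{t_J}$. At time $\tau_j$ we have $\Phi_q\ge1$ if $t_q\le D_j$, and $\Phi_q\ge\epsilon$ for all $q$. So $\phi(s(\tau_j))\ge\epsilon^{t_J-D_j}$. Optional stopping, from time $1$ on, yields
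\[
P_y(\tau_j\le TL)\le\epsilon^{D_j-2\delta t_J-CT/K-o(1)} .
\]
Since $K$ can be taken arbitrarily large for given $\delta$ and $T$, the lemma follows.
\end{proof}

Recall that $A$ is \textbf{supermodular} if, for $l<m$, the difference $a_{mk}-a_{lk}$ is nondecreasing in $k$.

\begin{thm}\label{exact}
Let $A$ be a coordination game, and let Assumptions \ref{standing} and \ref{up} hold. Put $\theta_{ij}=g^{-1}(a_{ii}-a_{ji})$, with $g$ as in \eqref{g}. Suppose that at least one of the following holds:
\begin{enumerate}[(a)]
\item $n\le3$;
\item $A$ is supermodular;
\item $a_{ii}+a_{jj}-a_{ij}-a_{ji}\le\sigma^2$ for all $i\neq j$.
\end{enumerate}
Then for every $k$, as $\epsilon\to0$,
\[
\pi_\epsilon(U_k)=\epsilon^{\cR_\theta(k)+o(1)} .
\]
In particular, a unique minimizer of $\cT_\theta$ is selected.
\end{thm}
\begin{proof}
For $\theta=\theta_{ij}$, the monotonicity of $\psi(t)/t^2$ gives $\theta\psi'(\theta)\ge2\psi(\theta)\ge\psi(\theta)+\psi(-\theta)=\theta d_{ij}$. So in Lemma \ref{direct} we have $v_j-v_k=\psi'(\theta)-d_{ij}+d_{ik}>0$ for $k\notin\{i,j\}$, and $\theta_{ij}$ is an upper cost.

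Let $\dist(i,j)$ be the least $\theta$-weight of a directed path from $i$ to $j$. Then $\cT_{\dist}=\cT_\theta$. Indeed $\dist\le\theta$, and replacing each edge of a $k$-tree by a shortest path gives a graph that contains a $k$-tree. By Proposition \ref{trees}, it remains to show that $\dist(i,j)$ is a lower cost. In cases (a) and (b) we use Lemmas \ref{order} and \ref{lower}.

(a) Put $D_k=\dist(i,k)$, and number the strategies by level, so that $i=1$. For $k=l$, \eqref{star} is the triangle inequality $D_m-D_l\le\theta_{lm}$. The only other case is $(k,l,m)=(1,2,3)$. There $D_2=\theta_{12}$ and $D_3\le\theta_{13}$. Since $g$ is convex and $g(0)=0$,
\[
b_{21}-b_{31}=g(\theta_{13})-g(\theta_{12})\ge g(D_3)-g(D_2)\ge g(D_3-D_2).
\]

(b) Reversing the order of the strategies preserves supermodularity, so we may take $i<j$. For $k\le l<m$, supermodularity gives $b_{lk}-b_{mk}\ge d_{lm}$. For $k<l<m$ this reads $d_{km}\ge d_{kl}+d_{lm}$, and so $\theta_{km}\ge\max\{\theta_{kl},\theta_{lm}\}$. Put $D_k=0$ for $k\le i$ and $D_k=\dist(i,k)$ for $k>i$.

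If $i<l<m$, a path from $i$ to $m$ has a step $k\to k'$ with $k<l\le k'$. Ending it with $k\to l$ instead does not increase its weight, so $D$ is nondecreasing. Next, $D_m-D_l\le\theta_{lm}$ for $l<m$. For $l\ge i$ this is the triangle inequality, for $l<i<m$ it follows from $\theta_{im}\le\theta_{lm}$, and for $m\le i$ it is trivial. Hence $b_{lk}-b_{mk}\ge d_{lm}\ge g(D_m-D_l)$, which is \eqref{star}.

(c) Put $D_k=\dist(i,k)$. If $D_l\le t<D_m$, then $g(D_m-t)\le g(\theta_{lm})=d_{lm}$. So Lemma \ref{chain} gives \eqref{cone}, and Lemma \ref{lyap} applies.
\end{proof}

For $n=2$ the theorem selects the risk dominant equilibrium, as in \cite{FH92}. For white noise, $\theta_{ij}=d_{ij}/\sigma^2$, and the rule is to minimize the total deviation loss of a tree. If in addition $A$ is symmetric, then $d_{ij}-d_{ji}=a_{ii}-a_{jj}$, and reversing a path in a tree shows that $\cT_d(k)+a_{kk}$ does not depend on $k$. Under (a), (b) or (c) we then get
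\[
\pi_\epsilon(U_k)=\epsilon^{(\max_la_{ll}-a_{kk})/\sigma^2+o(1)},
\]
so the mass goes to the maximizers of the potential.

In general the rule differs from that of the uniform mistakes model, which selects a $\frac12$-dominant strategy \cite{E00}. Consider
\[
A=\begin{pmatrix}7&0&0\\4&2&0\\0&1&6\end{pmatrix}.
\]
Strategy $1$ is payoff dominant, and it is the unique best reply whenever it has half of the population. Yet $\cT_d=(7,9,4)$, so white noise of any common variance selects strategy $3$.

When selection is weak, Assumption \ref{up} can be replaced by exchangeability, at the price of a second order error.

\begin{thm}\label{weaksel}
Let $A$ be any coordination game, and let the shocks satisfy Assumption \ref{standing} and be exchangeable. Put $\bar\sigma^2=\frac12\operatorname{Var}(\xi_1(1)-\xi_2(1))$ and $d_{ij}=a_{ii}-a_{ji}$. For the payoff matrix $\beta A$, as $\beta\downarrow0$,
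\[
\limsup_{\epsilon\to0}\Big|\Gamma_\epsilon(k)-\frac\beta{\bar\sigma^2}\cR_d(k)\Big|=O(\beta^2).
\]
In particular, a unique minimizer of $\cT_d$ is selected for all small $\beta$.
\end{thm}
\begin{proof}
By exchangeability, for $p\cdot\one=0$ we have $\Psi(p)=\bar\sigma^2|p|^2/2+O(|p|^3)$ and $\nabla\Psi(p)=\bar\sigma^2p+O(|p|^2)$. So $\theta_{ij}=\beta d_{ij}/\bar\sigma^2+O(\beta^2)$. In Lemma \ref{direct}, $v_j-v_k=\beta d_{ik}+O(\beta^2)>0$, and $\theta_{ij}$ is an upper cost.

Let $\hat\sigma^2=\bar\sigma^2(1+C\beta)$, and let $D_k$ be the distance from $i$ to $k$ for the weights $\beta d/\hat\sigma^2$. The vectors $p-\bar pe_l$ in \eqref{cone} have norm at most $2\beta\max d/\bar\sigma^2$. If $C$ is large, $\Psi$ is bounded on them by the Laplace exponent of white noise with variance $\hat\sigma^2$. Lemma \ref{chain} for that white noise then gives \eqref{cone} for the losses $\beta d$. For small $\beta$, Lemma \ref{lyap} shows that $D_j$ is a lower cost. Since passing to distances does not change the tree weights, Proposition \ref{trees} finishes the proof.
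\end{proof}

\section{Dependence of the Selected Equilibrium on the Shocks}
With two strategies, all shocks satisfying Assumption \ref{up} lead to the risk dominant equilibrium. We now show that with more strategies both the shape and the strength of the shocks matter, although the shocks favor no strategy.

\begin{thm}\label{shape}
For $n\ge3$ let $A$ be the symmetric coordination game with
\[
a_{nn}=0,\qquad a_{jj}=4^j,\qquad a_{jn}=a_{nj}=-4^j,\qquad a_{jl}=-4^n\qquad(j,l<n,\ j\ne l).
\]
\begin{enumerate}[(i)]
\item Let $\sigma=2^{n+1}$. White noise alone selects $n-1$. For every $k\le n-1$ there are anomalies satisfying Assumption \ref{up}, with $\int(1+w^2)\Pi_1(dw)$ arbitrarily small, under which $k$ is selected.
\item Let $n=3$ and let $\sigma$ be small. White noise alone selects $2$. If each $\xi_i$ also has independent jumps of size $\sigma$ at rate $e^{-12/\sigma}$, then $1$ is selected.
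\end{enumerate}
\end{thm}
\begin{proof}
The losses are $d_{nj}=4^j$, $d_{jn}=2\cdot4^j$ and $d_{jl}=4^j+4^n$. Theorem \ref{exact} applies, by (c) in part (i) and by (a) in part (ii). The statements on white noise follow because $A$ is symmetric.

A tree of least $\theta$-weight, over all roots, has no edge $j\to l$ with $j,l<n$. Otherwise delete that edge, and join the root of the component not containing $n$ to $n$; this lowers the weight. So the tree is a star centered at $n$. The star directed to $j<n$ weighs $\theta_{jn}-\theta_{nj}>0$ less than the star directed to $n$. Hence a unique maximizer of $\theta_{jn}-\theta_{nj}$ is selected.

Put $\kappa=3\cdot4^k$, and let the jumps have size $w$ and rate $\exp(-\kappa w/\sigma^2)$. Then
\[
g(t/\sigma^2)=t+2\sigma^2e^{-\kappa w/\sigma^2}\,\frac{\cosh(tw/\sigma^2)-1}t .
\]
Let $w\to\infty$ in part (i), and let $w=\sigma\to0$ with $k=1$ in part (ii). In both cases the right side tends to $t$ for $t<\kappa$ and to $\infty$ for $t>\kappa$. Thus $\sigma^2g^{-1}(d)\to\min\{d,\kappa\}$. So $\sigma^2(\theta_{jn}-\theta_{nj})$ tends to $4^j$ for $j\le k$ and to $0$ for $j>k$, and $k$ is eventually the unique maximizer.
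\end{proof}

\begin{thm}\label{strength}
Let $n=5$, $a_{ii}=0$ and $a_{ji}=-d_{ij}$, where
\[
d_{12}=d_{13}=d_{24}=d_{31}=d_{41}=1,\qquad d_{i5}=3,\quad d_{5i}=2\quad(i\le4),
\]
and all other losses equal $8$. Let the shocks be white noise with common variance $\sigma^2$. Then strategy $5$ is selected for all small $\sigma$, whereas $\pi_\epsilon(U_5)\to0$ for $\sigma\ge4$.
\end{thm}
\begin{proof}
We have $\cT_d(1)=5$ and $\cT_d(5)=6$. So the second claim follows from Theorem \ref{exact}(c).

For the first claim, apply Theorem \ref{weak} with $\Psi(p)=|p|^2/2$ and $\eta=\sigma^2$. On an admissible path from $e_i-\one$, let $z_k$ be the first other coordinate to reach $0$. During its last passage from $-1$ to $0$,
\[
d_{ik}\dot z_k=d_{ik}(u_k-u_i-d_{ik})\le|u|^2/2 .
\]
Hence $V_{ij}\ge\min_{k\ne i}d_{ik}$, and so $\cT_V(l)\ge1+1+1+2=5$ for $l\le4$.

Now start at $e_1-\one$. For one unit of time take $x=e_1$ and $u=(-\frac43,\frac23,\frac23,0,0)$. Then $z_2$ and $z_3$ rise together to $0$, while $z_4$ and $z_5$ stay at $-1$. The cost is $4/3$. For a second unit of time take $x=(e_2+e_3)/2$ and $u=0$. Then $Bx=-(\frac92,4,4,\frac92,3)$. So $z_2$ and $z_3$ stay at $0$, $z_1$ falls to $-\frac12$, $z_4$ stays at $-1$, and $z_5$ rises to $0$ at no cost. Thus $V_{15}\le4/3$. By Lemma \ref{direct}, each of $V_{24},V_{41},V_{31}$ is at most $1$. Therefore $\cT_V(5)\le13/3<5$, and $5$ is the unique minimizer of $\cT_V$.
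\end{proof}

In this game strategy $5$ wins by invading an unstable mixture of $2$ and $3$, a route that strong noise closes. So the pairwise rule \eqref{rule} does not hold for all games at all noise levels, and the mixed populations in Definition \ref{adm} are needed. We have not settled whether \eqref{rule} holds under Assumption \ref{up} for every game with four strategies, nor found the exact exponents for shocks of fixed strength with downward jumps.

\begin{thebibliography}{99}

\bibitem{AA10} S.~Asmussen and H.~Albrecher. {\em Ruin Probabilities}. Second edition, World Scientific, 2010.

\bibitem{AB} K.~Avrachenkov and V.~S. Borkar. Metastability in stochastic replicator dynamics. arXiv:1801.02161.

\bibitem{BHS08} M.~Bena\"{\i}m, J.~Hofbauer, and W.~H. Sandholm. Robust permanence and impermanence for stochastic replicator dynamics. {\em J. Biol. Dyn.}, 2:180--195, 2008.

\bibitem{BL96} J.~Bergin and B.~L. Lipman. Evolution with state-dependent mutations. {\em Econometrica}, 64:943--956, 1996.

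\bibitem{B03} L.~E. Blume. How noise matters. {\em Games Econ. Behav.}, 44:251--271, 2003.

\bibitem{C00} A.~Cabrales. Stochastic replicator dynamics. {\em Internat. Econom. Rev.}, 41:451--481, 2000.

\bibitem{DZ} A.~Dembo and O.~Zeitouni. {\em Large Deviations Techniques and Applications}. Second edition, Springer, 1998.

\bibitem{DEW91} P.~Dupuis, R.~S. Ellis, and A.~Weiss. Large deviations for Markov processes with discontinuous statistics, I: General upper bounds. {\em Ann. Probab.}, 19:1280--1297, 1991.

\bibitem{DM11} R.~Durrett and J.~Mayberry. Traveling waves of selective sweeps. {\em Ann. Appl. Probab.}, 21:699--744, 2011.

\bibitem{E00} G.~Ellison. Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. {\em Rev. Econom. Stud.}, 67:17--45, 2000.

\bibitem{FY90} D.~Foster and P.~Young. Stochastic evolutionary game dynamics. {\em Theoret. Population Biol.}, 38:219--232, 1990.

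\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell. {\em Random Perturbations of Dynamical Systems}. Third edition, Springer, 2012.

\bibitem{FH92} D.~Fudenberg and C.~Harris. Evolutionary dynamics with aggregate shocks. {\em J. Econom. Theory}, 57:420--441, 1992.

\bibitem{HI09} J.~Hofbauer and L.~A. Imhof. Time averages, recurrence and transience in the stochastic replicator dynamics. {\em Ann. Appl. Probab.}, 19:1347--1368, 2009.

\bibitem{HR} S.-H. Hwang and L.~Rey-Bellet. Positive feedback in coordination games: stochastic evolutionary dynamics and the logit choice rule. arXiv:1701.04870.

\bibitem{I05} L.~A. Imhof. The long-run behavior of the stochastic replicator dynamics. {\em Ann. Appl. Probab.}, 15:1019--1045, 2005.

\bibitem{KMR93} M.~Kandori, G.~J. Mailath, and R.~Rob. Learning, mutation, and long run equilibria in games. {\em Econometrica}, 61:29--56, 1993.

\bibitem{L83} L.~Lov\'asz. Submodular functions and convexity. In {\em Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

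\bibitem{SS16} W.~H. Sandholm and M.~Staudigl. Large deviations and stochastic stability in the small noise double limit. {\em Theoretical Economics}, 11:279--355, 2016.

\bibitem{ST} D.~Steinsaltz and S.~Tuljapurkar. Stochastic growth rates for life histories with rare migration or diapause. arXiv:1505.00116.

\bibitem{V12} A.~Vlasic. Long-run analysis of the stochastic replicator dynamics in the presence of random jumps. arXiv:1206.0344.

\bibitem{Y93} H.~P. Young. The evolution of conventions. {\em Econometrica}, 61:57--84, 1993.

\end{thebibliography}

\end{document}
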